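\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{B_{\mathrm{TV}}(M_0,\beta)}

\title{How Accurate Must an Approximate Model Be in\\ Partially Observable Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a partially observable Markov decision process (POMDP) can take a number of episodes exponential in the horizon. We determine when an approximate model, such as a simulator, removes this barrier. Suppose the POMDP has $d$ parameters and each of its one-step kernels is within total variation distance $d^{-\kappa}$ of a known one. No observability, reachability or gap condition is imposed. If $\kappa>1$, then $\widetilde{\cO}(d\,\eps^{-2-1/(\kappa-1)})$ episodes, collected in one batch, suffice to learn an $\eps$-optimal policy for every $\eps$. The exponent of $\eps$ is optimal, even for adaptive algorithms. If $\kappa<1$, the worst-case complexity at constant $\eps$ is $\exp(\widetilde\Theta(d^{1-\kappa}))$. We also give a polynomial bound that does not depend on the number of observations. Finally, we show that the accuracy must scale with the number of hidden states. A simulator can predict entire trajectories to within any inverse polynomial of the horizon, and yet improving on its direct-transfer guarantee by a constant factor can require exponentially many episodes.
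\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is expensive when every trial must be run on a physical system. A common remedy is to train in a simulator and then correct its errors with real data. Feng, Yin and Yang \cite{FYY} asked how many real samples such an approximate model saves when it is only known to be close to the truth in total variation (TV). For tabular Markov decision processes (MDPs), they showed that it can rule out bad actions, and that in the worst case it saves essentially nothing.

Tabular MDPs, however, can already be learned from scratch with polynomially many samples. Much more is at stake when the state is hidden, as it is for a robot that sees the world through sensors. Learning a POMDP with horizon $H$ can take $2^{\Omega(H)}$ episodes \cite{KAL}. A simulator with one-step error $\beta$ gives a $\beta H$-optimal policy for free, but it is not clear that it helps in going below this error. This raises the following question.
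\begin{quote}\centering
\emph{When does an approximate model make an intractable RL problem tractable?}
\end{quote}

We answer it for finite POMDPs. With $S$ hidden states, $A$ actions and $O$ observations, a POMDP has $d=S^2AOH$ parameters. Write $\beta=d^{-\kappa}$. The worst-case number of episodes has a phase transition at $\kappa=1$:
\begin{center}
\begin{tabular}{lll}\hline
Model error & Target error & Episodes\\\hline
$\kappa>1$ & every $\eps$ & $\widetilde{\cO}(d\,\eps^{-2-1/(\kappa-1)})$, with optimal exponent of $\eps$\\
$\kappa=1$ & $\eps=1/d$ & $d^{\Theta(\log d/\log\log d)}$\\
$\kappa<1$ & constant $\eps$ & $\exp(\widetilde\Theta(d^{1-\kappa}))$\\\hline
\end{tabular}
\end{center}
For example, a $d^{-2}$-accurate simulator makes \emph{every} POMDP learnable from $\widetilde{\cO}(d/\eps^3)$ episodes, however small $\eps$ is. The agent never sees a hidden state of the real system, and all its experiments are designed from the simulator in advance.

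Two further results identify what the accuracy has to depend on. The number of observations can be removed: if $\beta\le(2SAH)^{-8}$ and the truth lies in a known class $\cC$, then $\mathrm{poly}(S,A,H,1/\eps)\log|\cC|$ episodes suffice. The number of hidden states cannot be removed. One might expect $\beta\ll1/H$ to be enough, since the simulator is then right about almost every complete episode. We construct simulators with $\beta=H^{-C}$, for any constant $C\ge1$, and with $H^{o(\log H)}$ states, for which reaching error $\beta H/80$ takes $2^{\Omega(H)}$ episodes.

All our results concern sample complexity. Planning is PSPACE-hard even when the model is exact \cite{PT}.

\subsection{Related Work}
For tabular MDPs, \cite{FYY} gives upper and lower bounds under the TV condition that we use. Jiang \cite{Jiang} studies models that are wrong on few state-action pairs, and Lyu et al.\ \cite{Lyu} study models of unknown accuracy. Other sim-to-real guarantees cover block MDPs with a deterministic abstract simulator \cite{LMDS} and linear-quadratic systems with partial observations \cite{Hu}.

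Closest in spirit is the work of Wagenmaker et al.\ \cite{Wag}, who transfer exploration policies from a TV-close simulator in low-rank MDPs, under a reachability condition. Their exponential gain is over naive exploration, since low-rank MDPs are statistically tractable without a simulator. They ask whether their accuracy condition is necessary and whether exploration transfers in more complex settings. We address the corresponding questions for POMDPs, where the gain is over every algorithm that has no simulator.

Polynomial or quasi-polynomial guarantees for POMDPs typically require observations that reveal the hidden state \cite{JKKL,LCSJ,GMR}, or access to the hidden states of the true system in hindsight \cite{LADZ}. To our knowledge, none was known from TV-closeness alone.

Several of our tools are borrowed. Lemma \ref{lem:design} is a version of the Kiefer--Wolfowitz theorem \cite{KW}, regularized as in kernel bandits \cite{CKJ}. The product rewards in Theorem \ref{thm:lower}(a) follow lower bounds for polynomial bandits \cite{Huang}. Theorem \ref{thm:hidden} uses the induction behind the Schwartz--Zippel lemma \cite{Sch,Zip}, and a signed correction analogous to Richardson iteration in derandomization \cite{CDRST,PV}.

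\paragraph{Outline}
Section \ref{sec:pre} gives the definitions and Section \ref{sec:main} states the results. Section \ref{sec:analysis} presents the key lemmas and the hard instances. Sections \ref{sec:disc} and \ref{sec:conc} discuss consequences and open questions. Proofs are in Appendix \ref{app}.

\section{Preliminary}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$. Tildes on $\cO$ and $\Theta$ hide logarithmic factors. Throughout, $\beta>0$, $\eps,\delta\in(0,1)$, and
\[E_k(\lambda):=\sum_{j>k}\lambda^j/j!\le e^{e\lambda-k}.\]

\paragraph{Partially Observable Markov Decision Process}
A model $M$ consists of kernels $P_h(o,s'\mid s,a)$ for $h\in[H]$, where $s,s'\in[S]$, $a\in[A]$ and $o\in[O]$. An episode starts in a fixed hidden state $s_{\rm init}$. At step $h$ the agent plays $a_h$, the kernel $P_h$ generates an observation $o_h$ and the next hidden state, and the agent sees only $o_h$. An unknown initial distribution can be represented by an extra step. We set $d:=S^2AOH$.

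Let $Z=[A]\times[O]$. The total reward is a known function $r:Z^H\to[0,1]$ of the observed trajectory. Unknown rewards are covered by including them in the observations. A policy $\pi$ may use the observed history and private randomness. It is \emph{$\eps$-optimal} if its expected reward is within $\eps$ of the best possible.

\paragraph{Policy Norm}
Regard $P_h(z)$, for $z=(a,o)$, as an $S\times S$ matrix. We also write $M$ for the function
\begin{equation}\label{eq:prod}
M(\tau)=e_{s_{\rm init}}^\top P_1(z_1)\cdots P_H(z_H)\mathbf 1,\qquad\tau=(z_1,\dots,z_H).
\end{equation}
Let $\pi(\tau)$ be the probability that $\pi$ plays the actions of $\tau$ when shown its observations. Then $\tau$ occurs with probability $\pi(\tau)M(\tau)$.

For $T\subseteq[H]$, let $\cF_T$ be the space of real functions on $Z^T$. A policy on $T$ acts and observes only at the steps in $T$. For $f\in\cF_T$, define
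\[\|f\|_\pi=\sum_\tau\pi(\tau)|f(\tau)|,\qquad\|f\|=\max_\pi\|f\|_\pi.\]
For a single step, $\|f\|=\max_a\sum_o|f(a,o)|$. Mixtures of policies are policies, and $\|f\|_\pi$ is linear in $\pi$. The values of a policy in two models differ by at most $\|M-M'\|/2$. Hence
\begin{equation}\label{eq:plug}
\text{an optimal policy of $M'$ is $\|M-M'\|$-optimal for $M$.}
\end{equation}

A \emph{test} $t=(\pi,\chi)$ is a deterministic policy together with a function $\chi:Z^T\to\{\pm1\}$. It defines the linear functional $t(f)=\sum_\tau\pi(\tau)\chi(\tau)f(\tau)$. There are finitely many tests, and $\|f\|=\max_t|t(f)|$. For a distribution $p$ on tests, put $|f|_p=(\E_{t\sim p}\,t(f)^2)^{1/2}$.

\paragraph{TV-distance for POMDPs}
Following \cite{FYY}, let
\[\dist(M,M')=\max_{h,s,a}\|P_h(\cdot\mid s,a)-P'_h(\cdot\mid s,a)\|_1,\]
and let $\Ball$ be the set of models within distance $\beta$ of $M_0$. Replacing one kernel at a time gives the simulation bound $\|M-M'\|\le H\,\dist(M,M')$. By the volume bound in $d$ dimensions, for $\xi\le1$ the ball contains a $\xi$-net for $\|\cdot\|$ with at most $(3H/\xi)^d$ elements.

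\section{Main Results}\label{sec:main}
\begin{problem}\label{prob}
The agent knows $M_0$ and $\beta$, and can run episodes in an unknown $M\in\Ball$. How many episodes are needed to output an $\eps$-optimal policy for $M$ with probability at least $1-\delta$?
\end{problem}
By \eqref{eq:plug}, none are needed if $\eps\ge\beta H$. We call an algorithm a \emph{batch algorithm} if it selects all its policies before running any episode.

Our algorithm expands \eqref{eq:prod} around $M_0$. The terms of degree $j$ describe episodes that depart from the simulator $j$ times, and they lie in a known linear space. We choose tests that measure all terms up to degree $k$ without amplifying the remaining terms.

\begin{algorithm}[h]
\caption{Learning a POMDP from an Approximate Model}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $M_0,\beta,\eps$, and $k,K,N$ as in Theorem \ref{thm:upper}.
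\State Compute from $M_0$ the distribution $p$ on tests given by Lemma \ref{lem:extra}.
\State For $i\in[N]$, draw $t_i=(\pi_i,\chi_i)\sim p$, run $\pi_i$ in $M$, and observe $\tau_i$.
\State Let $\cC\subseteq\Ball$ be a smallest net of radius $\eps/(7\sqrt K)$.
\State Let $\widehat M$ minimize $\sum_i(\chi_i(\tau_i)-t_i(M'))^2$ over $M'\in\cC$.
\State \textbf{Output:} an optimal policy of $\widehat M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result -- Upper Bound]\label{thm:upper}
Let $M_0$ be any POMDP and let $\lambda=\beta\sqrt{dH}\le\beta d$. Choose an integer $k\ge0$ with $E_k(\lambda)\le\eps/6$, and put $K=\sum_{j=0}^kd^j/j!$. With
\[N=\cO\Big(\frac K{\eps^2}\Big(d\log\frac{2KH}\eps+\log\frac1\delta\Big)\Big)\]
episodes, Algorithm \ref{alg} achieves $\|\widehat M-M\|\le\eps$ with probability at least $1-\delta$. On this event its output is $\eps$-optimal.
\end{theorem}

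\begin{theorem}[Main Result -- Lower Bound]\label{thm:lower}
Let $A=O=2$ and $\delta=1/4$.
\begin{enumerate}
\item[(a)] Let $n,k$ be positive integers with $nk<H$, $n\beta\le2$ and $n^k\ge16$, and let $\eps\le(n\beta/4)^k/6$. For some $M_0$ with $S=5$, every algorithm needs $n^k/(32\eps^2)$ episodes. If $n\ge256$, every batch algorithm needs $n^{k+1}/(4096\eps^2)$ episodes.
\item[(b)] Let $\beta\le1$, $\beta(H-1)\ge6$ and $\eps\le1/6$. For some $M_0$ with $S=2$, every algorithm needs $e^{\beta(H-1)/2}/(32\eps^2)$ episodes.
\end{enumerate}
\end{theorem}

Let $N_\kappa(d,\eps)$ be the sample complexity of Problem \ref{prob} at $\beta=d^{-\kappa}$ and $\delta=1/4$, maximized over all rewards and all $M_0$ with at most $d$ parameters, where $d\ge2$. In the next two corollaries, implicit constants may depend on the quantities that are fixed.

\begin{corollary}[The Polynomial Regime]\label{cor:poly}
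Fix $\kappa>1$. For all $d$ and $\eps$,
\[N_\kappa(d,\eps)=\cO\big(d\,\eps^{-2-\frac1{\kappa-1}}\log(d/\eps)\big).\]
No bound $\mathrm{poly}(d)\,\eps^{-2-\rho}$ holds with $\rho<1/(\kappa-1)$. More precisely, fix an integer $k\ge1$ and $x\in(k,k+1)$, and let $\eps=d^{-x(\kappa-1)}$. As $d\to\infty$,
\[\Omega(d^k/\eps^2)\le N_\kappa(d,\eps)\le\cO(d^{k+1}\log d/\eps^2).\]
For batch algorithms, this upper bound is tight up to the factor $\log d$.
\end{corollary}

\begin{corollary}[The Superpolynomial Regime]\label{cor:exp}
As $d\to\infty$, we have $N_1(d,1/d)=d^{\Theta(\log d/\log\log d)}$. For fixed $\kappa\in[0,1)$ and fixed $\eps\le1/6$,
\[\Omega(d^{1-\kappa})\le\log N_\kappa(d,\eps)\le\cO(d^{1-\kappa}\log d).\]
\end{corollary}

When observations are images, $O$ is huge and Theorem \ref{thm:upper} asks too much of the simulator. The next theorem removes $O$ from both the accuracy requirement and the sample size.

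\begin{theorem}[Rich Observations]\label{thm:rich}
Let $\Lambda=2S^4H\beta$, and suppose $M$ belongs to a known finite class $\cC\subseteq\Ball$. A batch algorithm achieves $\|\widehat M-M\|\le\eps$ with probability at least $1-\delta$ using $\cO(\Gamma^2\eps^{-2}\log(2|\cC|/\delta))$ episodes, where
\[\log\Gamma=\cO\big((\Lambda+\log(2/\eps))\log^2(2SAH)\big).\]
If $\beta\le(2S^4H)^{-2}$, one may take $\Gamma=(2SAH)^{14k}$ with $k=\lceil2\log(20/\eps)/\log(1/\beta)\rceil$. In particular, $\Gamma=\mathrm{poly}(S,A,H,1/\eps)$ when $\beta\le(2SAH)^{-8}$. If no class is given, the same holds with $\log|\cC|$ replaced by $d\log(2H\Gamma/\eps)$.
\end{theorem}

The dependence on the number of hidden states cannot be removed in the same way.

\begin{theorem}[Accurate Trajectories Are Not Enough]\label{thm:hidden}
Let $H\ge10$, $\beta\le1/H$, $2\le A\le1/\beta$, $\eps\le\beta H/80$ and $\delta=1/4$. Let $c=\cO(\log H/\log\log H)$ be the least integer with $c^c\ge H$. For some $M_0$ with $O=2$ and $S\le\beta^{-12c}$, every algorithm needs
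\[A^{\lfloor H/2\rfloor-1}/(32\eps^2)\]
episodes.
\end{theorem}

\section{Analysis}\label{sec:analysis}
This section states the lemmas and describes the hard instances. Appendix \ref{app} contains the proofs.

\subsection{Proofs of the Upper Bounds}
For $I\subseteq[H]$ and $\bs=((s_h,s'_h))_{h\in I}$, define $M^{I,\bs}\in\cF_{[H]\setminus I}$ by replacing $P_h(z_h)$ in \eqref{eq:prod} with $e_{s_h}e_{s'_h}^\top$ for each $h\in I$. We write $\otimes$ for the product of functions of disjoint sets of steps.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Let $h\notin T$, $u\in\cF_{\{h\}}$, and let $\pi$ be a policy on $T\cup\{h\}$. There is a policy $\pi'$ on $T$ with $\|u\otimes g\|_\pi\le\|u\|\|g\|_{\pi'}$ for all $g\in\cF_T$. In particular, $\|u\otimes g\|\le\|u\|\|g\|$.
\item[(ii)] For disjoint $J,T$ and $f\in\cF_{J\cup T}$, we have $\|f\|\le\sum_{z\in Z^J}\|f(z,\cdot)\|$. If $\pi$ is a policy on $T$, and $\pi^+$ extends it by uniform actions on $J$, then $\sum_z\|f(z,\cdot)\|_\pi=A^{|J|}\|f\|_{\pi^+}$.
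\item[(iii)] For every model $M$, we have $\|M^{I,\bs}\|\le1$.
\end{enumerate}
\end{lemma}

Treating the high-degree terms as an arbitrary misspecification would multiply them by $\sqrt K$ \cite{DKWY,LSW}. When $d$ is of order $H$, that argument needs $\kappa>3/2$. The next lemma avoids the loss, because its error bound \eqref{eq:L2} does not involve $K$.

\begin{lemma}\label{lem:design}
Let $W\subseteq\cF_T$ be a subspace of dimension at most $K$, where $K\ge1$. Let $y_1,\dots,y_n\in\cF_T$ satisfy $\sum_jt(y_j)^2\le b^2$ for every test $t$. There are a distribution $p$ on tests, a policy $\mu$ and a linear map $L$ on $\cF_T$ such that
\begin{align}
\|Lf\|&\le\min\{\sqrt{2K}\,|f|_p,\ 2K\|f\|_\mu\}&&\text{for all }f,\label{eq:L1}\\
\|f-Lf\|&\le\sqrt2\,b\,\|\zeta\|_2&&\text{if }f\in W+\textstyle\sum_j\zeta_jy_j.\label{eq:L2}
\end{align}
\end{lemma}

Applied to the expansion around $M_0$, it shows that one experiment controls the behavior of every policy.

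\begin{lemma}\label{lem:extra}
In the setting of Theorem \ref{thm:upper}, there is a distribution $p$ on tests, depending only on $M_0,\beta,k$, such that all $M,M'\in\Ball$ satisfy
\[\|M-M'\|\le\sqrt{2K}\,|M-M'|_p+\eps/2.\]
\end{lemma}

For rich observations we split each kernel into two parts. The first lies in a space of dimension at most $S^2$ determined by the simulator, and is handled by Lemma \ref{lem:design}. The second is small, so it occurs at few steps, and at those steps we can afford uniform actions.

\begin{lemma}\label{lem:rich}
For all integers $k,m\ge1$, there is a policy $\mu$, depending only on $M_0,\beta,k,m$, such that all $M,M'\in\Ball$ satisfy
\[\|M-M'\|\le(2SAH)^{8k+2m}\|M-M'\|_\mu+2\eta,\]
where $\eta=e^\Lambda\big(3E_k(\Lambda)+2(2S^6H)^kE_m(\Lambda)\big)$.
\end{lemma}

Theorems \ref{thm:upper} and \ref{thm:rich} follow from these two inequalities by standard estimation arguments.

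\subsection{Proofs of the Lower Bounds}\label{sec:hard}
All our hard models are \emph{blind}: the first $H-1$ observations are always $0$. Each hidden state has a score in $\{-1,0,1\}$. The last observation is the reward, and it equals $1$ with probability $(1+\vartheta\cdot\mathrm{score})/2$. The parameter $\vartheta\in[0,1]$ is shared by the simulator and the true model. For an action string $a$, let $F_M(a)$ be the expected score after $H-1$ steps.

\begin{lemma}\label{lem:needle}
Let $\{M_\theta\}$ be a finite family of blind models with $F_{M_\theta}=\Delta g_\theta$, where $\Delta\in(0,1]$, $|g_\theta|\le1$ and $\max_ag_\theta(a)=1$. Suppose that $B\ge16$ and that $\E_\theta\, g_\theta(a)^2\le1/B$ for every $a$, with $\theta$ uniform. Let $\eps\le\Delta/6$ and $\vartheta=4\eps/\Delta$. An algorithm that finds an $\eps$-optimal policy with probability at least $3/4$ in every $M_\theta$ needs $B/(32\eps^2)$ episodes.
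\end{lemma}

\paragraph{Construction of the Hard Cases for Theorem \ref{thm:lower}}
The actions are $\pm1$. For part (a), the states are $(\text{waiting},\pm1)$, $(\text{done},\pm1)$ and an absorbing state $\bot$. The score is the sign, and is $0$ at $\bot$. The initial state is $(\text{waiting},+1)$. There are $k$ stages of $n$ steps, followed by idle steps. As part of the last step of each stage, waiting states move to $\bot$ and done states become waiting.

In $M_0$, no state ever becomes done. In $M_\theta$, for $\theta\in\{\pm1\}^{k\times n}$, a waiting state becomes done at step $i$ of stage $j$ with probability $\alpha/(1-(i-1)\alpha)$, where $\alpha=\beta/4$. Its sign is then multiplied by $\theta_{j,i}a_{j,i}$. Since $n\alpha\le1/2$, this probability is at most $\beta/2$, so $M_\theta\in\Ball$. The change occurs at each given step of a stage with probability $\alpha$. Thus
\begin{equation}\label{eq:a}
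\Delta=(n\beta/4)^k,\qquad g_\theta(a)=\prod_{j=1}^k\frac{\langle\theta_j,a_j\rangle}n,\qquad\E_\theta\,g_\theta(a)^2=n^{-k}.
\end{equation}

For part (b), the state is a sign, initially $+1$, and it is its own score. In $M_0$ it never changes. In $M_\theta$, for $\theta\in\{\pm1\}^{H-1}$, it is multiplied by $\theta_ha_h$ at step $h$ with probability $\alpha=\beta/2$. Again $M_\theta\in\Ball$. Here $\Delta=1$ and
\begin{equation}\label{eq:b}
g_\theta(a)=\prod_{h<H}(1-\alpha+\alpha\theta_ha_h),\qquad\E_\theta\,g_\theta(a)^2=(1-2\alpha(1-\alpha))^{H-1}\le e^{-\beta(H-1)/2}.
\end{equation}

\paragraph{Construction of the Hard Case for Theorem \ref{thm:hidden}}
The simulator computes a random fingerprint of the agent's actions, and the true model compares it with the fingerprint of a secret string $\theta$. Fingerprint collisions would leak information about $\theta$. We cancel them \emph{exactly} by rare restarts that flip a hidden sign.

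Put $m=\lfloor H/2\rfloor-1$ and $\alpha=\beta/2$. Choose a prime $q\in[2c^2/\beta,4c^2/\beta]$, and identify the actions with distinct elements of $\FF_q$. Write $u_1,\dots,u_c$ for the base-$c$ digits of an integer $u<c^c$, least significant first. For a string $z=(z_0,\dots,z_t)$ over $\FF_q$ with $t<m$, a seed $\omega\in\FF_q^c$, and $0\le j\le c$, define
\[G_j(z;\omega)=\sum_{u\le t:\ \lfloor u/c^j\rfloor=\lfloor t/c^j\rfloor}z_u\prod_{l\le j}\omega_l^{u_l}.\]
Thus $G_0=z_t$, and $G_c$ is a fingerprint of the whole string. Let $\mathrm{col}(z)=\PP_\omega[G_c(z;\omega)=0]$.

Draw $i\in[c]$ and $\omega$ uniformly and independently. The \emph{memory} $Y(z)$ consists of $(i,\omega)$ and the following registers:
\begin{itemize}
\item the values $G_1,\dots,G_{i-1}$;
\item $G_i$ and $G_c$ as polynomials of degree less than $c$ in an indeterminate $X$ that replaces $\omega_i$.
\end{itemize}
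There are at most $cq^{4c-1}$ memories. They can be updated online: on reading $z_t$, set the register for $G_j$ to zero if $c^j$ divides $t$, and then add the term for $u=t$.

Fix a secret action string $\theta=(\theta_0,\dots,\theta_{m-1})$. Given any memory $y$, subtract from its registers those of $\theta_{0:t}$ under the same $(i,\omega)$. Call the differences $f_1,\dots,f_{i-1},f(X),\bar f(X)$. Define
\begin{align*}
v_t(y)&=\tfrac1q\,\#\{\xi\in\FF_q:\bar f(\xi)=0\},\\
w_t(y)&=\tfrac cq\,\#\{\xi\in\FF_q:f(\xi)=\bar f(\xi)=0\}\cdot\mathbf 1\{f_1\cdots f_{i-1}\ne0,\ f\not\equiv0\}.
\end{align*}
Both functions estimate the collision probability, but $w_t$ is uniformly small.

\begin{lemma}\label{lem:hash}
For every memory $y$, we have $0\le v_t(y)\le1$ and $0\le w_t(y)\le\alpha$. For every action string $a=(a_0,\dots,a_t)$, we have $\E\,v_t(Y(a))=\mathrm{col}(a-\theta_{0:t})$. If $a_t\ne\theta_t$, then also $\E\,w_t(Y(a))=\mathrm{col}(a-\theta_{0:t})$.
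\end{lemma}

\paragraph{Prior Model and Hypotheses}
The \emph{live} states are the pairs $(\sigma,y)$ of a sign and a memory. There are also three absorbing states $\bot,\top_{+1},\top_{-1}$. The score of $\top_\sigma$ is $\sigma$, and every other score is $0$. Step 1 draws $(i,\omega)$, sets the registers to zero and sets $\sigma=+1$. The next $m$ steps \emph{read} actions $a_0,\dots,a_{m-1}$ into the memory. The following $H-m-2$ steps \emph{hold} the memory fixed.

In $M_0$, at each reading or holding step, a live state continues with probability $1-\alpha$ and moves to $\bot$ otherwise. The model $M_\theta$ redirects part of the mass sent to $\bot$:
\begin{itemize}
\item When it reads $a_t\ne\theta_t$, let $y'$ be the updated memory. With probability $(1-\alpha)w_t(y')$, it moves from $(\sigma,y)$ to $(-\sigma,Y(\theta_{0:t}))$, using a fresh $(i,\omega)$.
\item At a holding step, it moves from $(\sigma,y)$ to $\top_\sigma$ with probability $\alpha v_{m-1}(y)$.
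\end{itemize}
The redirected mass is at most $\alpha$, so $M_\theta\in\Ball$.

\begin{lemma}\label{lem:cancel}
We have $F_{M_\theta}(a)=\Delta\cdot\mathbf 1\{a_{0:m-1}=\theta\}$, where $\Delta\ge\beta H/13$ does not depend on $\theta$.
\end{lemma}

Thus the agent sees only a fair coin unless it plays the entire secret.

\section{Further Discussion}\label{sec:disc}
\subsection{The Role of the Hidden States}
When $\beta H\le S^{-4}$, Theorem \ref{thm:rich} is quasi-polynomial in $d$ and $1/\eps$. Now take $A=2$, $\beta=H^{-C}$ and $\eps=\beta H/80$ in Theorem \ref{thm:hidden}. Then $\log(d/\eps)=\cO(\log^2H)$, while $2^{\Omega(H)}$ episodes are needed. So the factor $S^4$ cannot be replaced by any power of $\log S$. On these instances, the complexity jumps from zero to exponential when $\eps$ falls from $\beta H$ to $\beta H/80$.

\subsection{Other Objectives}
Our experiments do not depend on the reward, and $\widehat M$ predicts the trajectory law of every policy. One data set therefore serves all reward functions and all restricted policy classes. The upper bounds also apply to discounted problems with returns normalized to $[0,1]$: truncate at $H=\lceil\log(2/\eps)/(1-\gamma)\rceil$ and learn to accuracy $\eps/2$. Our lower bounds use kernels that depend on the step.

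\section{Conclusion and Future Work}\label{sec:conc}
A sufficiently accurate approximate model makes every POMDP learnable from polynomially many episodes. In terms of the number of parameters, the transition occurs at $\beta=1/d$, and the optimal exponent of $1/\eps$ at $\beta=d^{-\kappa}$ is $2+1/(\kappa-1)$ for $\kappa>1$.

Two gaps remain. For adaptive algorithms, the bounds in Corollary \ref{cor:poly} differ by a factor of $d\log d$. Also, our threshold is sharp in the worst case over how $d$ splits among $S,A,O,H$, but we have not located it when $S$ is much larger than $H$. In particular, we do not know whether Theorem \ref{thm:hidden} holds with $S=\mathrm{poly}(1/\beta)$.

\begin{thebibliography}{99}\small
\bibitem{CKJ} R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806, 2021.
\bibitem{CDRST} G. Cohen, D. Doron, O. Renard, O. Sberlo, A. Ta-Shma. Error reduction for weighted PRGs against read once branching programs. CCC, 2021.
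\bibitem{DL} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DKWY} S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
\bibitem{FYY} F. Feng, W. Yin, L. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.
\bibitem{GMR} N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.
\bibitem{Hu} J. Hu, H. Zhong, C. Jin, L. Wang. Provable sim-to-real transfer in continuous domain with partial observations. arXiv:2210.15598, 2022.
\bibitem{Huang} B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
\bibitem{Jiang} N. Jiang. PAC reinforcement learning with an imperfect model. AAAI, 2018.
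\bibitem{JKKL} C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
\bibitem{KW} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{KAL} A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{LADZ} J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.
\bibitem{LCSJ} Q. Liu, A. Chung, C. Szepesv\'ari, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
\bibitem{LMDS} Y. Liu, D. Misra, M. Dud\'ik, R. Schapire. Provably sample-efficient RL with side information about latent dynamics. arXiv:2205.14237, 2022.
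\bibitem{Lyu} L. Lyu, J. Jiang, W. C. Cheung. Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345, 2025.
\bibitem{PT} C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 1987.
\bibitem{PV} E. Pyne, S. Vadhan. Pseudodistributions that beat all pseudorandom generators. CCC, 2021.
\bibitem{Sch} J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 1980.
\bibitem{Wag} A. Wagenmaker, K. Huang, L. Ke, B. Boots, K. Jamieson, A. Gupta. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254, 2024.
\bibitem{Zip} R. Zippel. Probabilistic algorithms for sparse polynomials. EUROSAM, 1979.
\end{thebibliography}

\appendix
\section{Proofs of the Main Results}\label{app}
\subsection{Proofs of the Upper Bounds}

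\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) We may assume $\|u\|=1$. Choose a probability kernel $\bar u(o\mid a)\ge|u(a,o)|$. Let $\pi'$ run $\pi$, simulating step $h$ privately with an observation drawn from $\bar u$. Then $\pi'(\tau)=\sum_{a,o}\pi(\tau,(a,o))\,\bar u(o\mid a)$, which gives the claim.

(ii) Write $f=\sum_z\mathbf 1_z\otimes f(z,\cdot)$ and apply (i) at each step of $J$. The indicator of a single pair $(a,o)$ has norm one. The identity follows from $\pi^+(z,\tau)=A^{-|J|}\pi(\tau)$.

(iii) The functions $M^{I,\bs}$ are nonnegative. Summing over $(s_h)_{h\in I}$ replaces $P_h$ by the stochastic matrix $\mathbf 1e_{s'_h}^\top$ at each $h\in I$. The sum is an environment on the remaining steps, so it has mass one under every policy.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
If $b=0$, the $y_j$ vanish and can be dropped. Otherwise, rescale so that $b=1$. Let $U$ be the matrix whose columns are a basis of $W$ followed by $y_1,\dots,y_n$. Let $\Pi$ project onto the last $n$ coordinates. For a test $t$, define $\phi_t$ by $\phi_t^\top\psi=t(U\psi)$. Then $\|\Pi\phi_t\|_2\le1$.

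For a distribution $p$, put $\Sigma=\E_p\phi_t\phi_t^\top$ and $G=\Sigma+\Pi/K$. Tests separate points, so $G$ is positive definite when $p$ is uniform. Choose $p$ to maximize $\det G$. Differentiating $\log\det G$ toward a point mass gives $\phi_t^\top G^{-1}\phi_t\le\mathrm{tr}(G^{-1}\Sigma)$ for every $t$. Let $j$ range over the last $n$ coordinates. Since $(G^{-1})_{jj}\ge1/G_{jj}$,
\[\mathrm{tr}(G^{-1}\Sigma)=\dim W+\sum_j\Big(1-\frac{(G^{-1})_{jj}}K\Big)\le K+\sum_j\frac{K\Sigma_{jj}}{1+K\Sigma_{jj}}\le2K.\]
Hence $|\phi_{t'}^\top G^{-1}\phi_t|\le2K$ for all $t,t'$.

Define $Lf=UG^{-1}\E_p[\phi_t\,t(f)]$, and let $\mu$ be the mixture under $p$ of the policies in the tests. For every test $t'$,
\[t'(Lf)=\E_p[(\phi_{t'}^\top G^{-1}\phi_t)\,t(f)].\]
This is at most $2K\,\E_p|t(f)|\le2K\|f\|_\mu$ in absolute value. Also $\E_p(\phi_{t'}^\top G^{-1}\phi_t)^2\le\phi_{t'}^\top G^{-1}\phi_{t'}\le2K$, because $\Sigma\preceq G$. Cauchy--Schwarz now gives the other half of \eqref{eq:L1}.

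If $f=U\psi$, then $f-Lf=UG^{-1}\Pi\psi/K$. Since $\Pi\preceq KG$, the operator norm of $G^{-1/2}\Pi$ is at most $\sqrt K$. Therefore
\[|t'(f-Lf)|\le K^{-1}\sqrt{2K}\sqrt K\,\|\Pi\psi\|_2,\]
which is \eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Write $P_h=P_h^0+D_h$. For $I\subseteq[H]$ and $\bx=((s_h,a_h,o_h,s'_h))_{h\in I}$, put
\[y_{I,\bx}=\Big(\bigotimes_{h\in I}\mathbf 1_{(a_h,o_h)}\Big)\otimes M_0^{I,\bs},\qquad c_{I,\bx}=\prod_{h\in I}D_h(o_h,s'_h\mid s_h,a_h).\]
Expanding \eqref{eq:prod} gives $M=\sum_{I,\bx}c_{I,\bx}y_{I,\bx}$. The functions $y_{I,\bx}$ depend only on $M_0$. At most $d^j/j!$ of them have $|I|=j$, so those with $|I|\le k$ span a space $W$ of dimension at most $K$.

Fix $I$ with $|I|=j$. Each of the $SA$ rows of $D_h$ has $\ell_1$ norm at most $\beta$, so
\[\sum_\bx c_{I,\bx}^2\le(SA\beta^2)^j.\]
Now also fix $(o_h,s'_h)_{h\in I}$. The sum of the nonnegative functions $y_{I,\bx}$ over $(s_h,a_h)_{h\in I}$ is a model: it is $M_0$ with the outcome $(o_h,s'_h)$ forced at each $h\in I$. So the corresponding values $|t(y_{I,\bx})|$ sum to at most one. Summing over the forced outcomes gives, for every test,
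\[\sum_\bx t(y_{I,\bx})^2\le(SO)^j.\]

Let $\rho=\beta\sqrt{A/O}$, so that $SO\rho=SA\beta^2/\rho=\lambda/H$. Apply Lemma \ref{lem:design} to $W$ and the functions $\rho^{|I|/2}y_{I,\bx}$ with $|I|>k$. Their coefficients in $M$ are $\zeta_{I,\bx}=\rho^{-|I|/2}c_{I,\bx}$. Both $b^2$ and $\|\zeta\|_2^2$ are bounded by $\sum_{j>k}\binom Hj(\lambda/H)^j\le E_k(\lambda)$. Hence every $M$ in the ball satisfies
\[\|M-LM\|\le\sqrt2\,E_k(\lambda)\le\eps/4.\]
The lemma follows from the triangle inequality and \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $Y_i=\chi_i(\tau_i)$, so that $\E[Y_i\mid t_i]=t_i(M)$. For $M'\in\cC$, put $e(M')=|M'-M|_p^2$ and
\[X_i=(Y_i-t_i(M'))^2-(Y_i-t_i(M))^2.\]
The $X_i$ are independent, with $|X_i|\le4$, $\E X_i=e(M')$ and $\E X_i^2\le16e(M')$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $M'\in\cC$ satisfies
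\[\Big|\frac1N\sum_iX_i-e(M')\Big|\le\frac{e(M')}2+\upsilon,\qquad\upsilon=\cO\Big(\frac{\log(2|\cC|/\delta)}N\Big).\]
Thus $e(\widehat M)\le3\min_\cC e+4\upsilon\le3\eps^2/(49K)+4\upsilon$. Since $|\cC|\le(21H\sqrt K/\eps)^d$, the stated $N$ makes this at most $\eps^2/(8K)$. Lemma \ref{lem:extra} gives $\|\widehat M-M\|\le\eps$, and \eqref{eq:plug} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rich}]
We construct a linear map $L$ with $\|M-LM\|\le\eta$ on the ball, and a policy $\mu$ with $\|Lf\|\le(2SAH)^{8k+2m}\|f\|_\mu$ for all $f$. The triangle inequality then proves the lemma.

\emph{Step 1: one-step projections.}
Each matrix entry $P_h[s,s']$ is an element of $\cF_{\{h\}}$. Auerbach's lemma \cite{LT} says that a finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Apply it to the span of the $S^2$ entries of $P_h^0$, and extend the functionals by Hahn--Banach. This gives at most $S^2$ pairs $(u_{h,i},\ell_{h,i})$, all of norm one, such that $R_hf=\sum_i\ell_{h,i}(f)u_{h,i}$ fixes every entry of $P_h^0$. Put $Q_h=\mathrm{Id}-R_h$.

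Let $D_h=P_h-P^0_h$ and $\xi_{h,i,s,s'}=\ell_{h,i}(D_h[s,s'])$. For every choice of signs, $\|\sum_{s'}\pm D_h[s,s']\|\le\beta$. Hence $\sum_{s'}|\xi_{h,i,s,s'}|\le\beta$. It follows that
\begin{equation}\label{eq:split}
R_hP_h[s,s']=P^0_h[s,s']+\sum_i\xi_{h,i,s,s'}u_{h,i},\qquad\sum_{s,s'}\|Q_hP_h[s,s']\|\le S^2\beta+S^3\beta\le\beta_1,
\end{equation}
where $\beta_1:=2S^3\beta$. Note that $SH\beta_1=\Lambda$.

Let $R_h,Q_h$ act on the $h$th argument of a function of several steps, and write $R^I,Q^I$ for their products over $h\in I$. Fix $J\subseteq[H]$ and let $T=[H]\setminus J$. By \eqref{eq:prod},
\[Q^JM=\sum_\bs\Big(\bigotimes_{h\in J}Q_hP_h[s_h,s'_h]\Big)\otimes M^{J,\bs}.\]
So for any linear map $\Phi$ acting on the arguments in $T$, Lemma \ref{lem:basic}(i) and \eqref{eq:split} give
\begin{equation}\label{eq:lift}
\|\Phi Q^JM\|\le\beta_1^{|J|}\max_\bs\|\Phi M^{J,\bs}\|.
\end{equation}
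The same expansion, with Lemma \ref{lem:basic}(iii), gives $\|Q^IM^{J,\bs}\|\le\beta_1^{|I|}$ for $I\subseteq T$. We have $R^T=\sum_{I\subseteq T}(-1)^{|I|}Q^I$. Let $\widetilde R^T$ be the part of this sum with $|I|\le m$. Then
\begin{equation}\label{eq:trunc}
\|R^TM^{J,\bs}\|\le e^\Lambda,\qquad\|(R^T-\widetilde R^T)M^{J,\bs}\|\le E_m(\Lambda).
\end{equation}

\emph{Step 2: a design for each $J$ with $|J|\le k$.}
By \eqref{eq:split}, $R^TM^{J,\bs}$ is a linear combination of the functions
\[\Big(\bigotimes_{h\in I}u_{h,i_h}\Big)\otimes M_0^{J\cup I,(\bs,\tilde\bs)},\qquad I\subseteq T.\]
They depend only on $M_0$ and have norm at most one. For fixed $\bs$, at most $\binom HjS^{4j}$ of them have $|I|=j$, and their coefficients have absolute value at most $\beta^j$.

Let $W$ be the span of those with $|I|\le k$, over all $S^{2|J|}$ choices of $\bs$. Since $\sum_{j\le k}\binom Hj\le(2H)^k$, its dimension is at most $K:=(2S^6H)^k$. Scale each remaining function by $\beta^{|I|/2}$ and apply Lemma \ref{lem:design}. We may take $b^2=S^{2|J|}E_k(\Lambda)$, and $\|\zeta\|_2^2\le E_k(\Lambda)$ for each $\bs$. We obtain a map $L_J$ on $\cF_T$ and a policy $\mu_J$ on $T$ with
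\begin{equation}\label{eq:LJ}
\|L_Jf\|\le2K\|f\|_{\mu_J},\qquad\|(\mathrm{Id}-L_J)R^TM^{J,\bs}\|\le\sqrt2\,S^{|J|}E_k(\Lambda).
\end{equation}

\emph{Step 3: the approximation error.}
Define $L=\sum_{|J|\le k}L_J\widetilde R^TQ^J$, where $T=[H]\setminus J$ in each term. Since $\mathrm{Id}=\sum_JR^TQ^J$, the bounds \eqref{eq:lift}--\eqref{eq:LJ} give
\[\|M-LM\|\le\sum_{|J|>k}\beta_1^{|J|}e^\Lambda+\sum_{|J|\le k}\beta_1^{|J|}\Big(\sqrt2\,S^{|J|}E_k(\Lambda)+2KE_m(\Lambda)\Big)\le\eta.\]

\emph{Step 4: the exploration policy.}
For every policy $\pi$ and step $h$, there is a policy $\pi'$ such that
\begin{equation}\label{eq:obs}
\|Q_hf\|_\pi\le2S^2A\|f\|_{\pi'}\quad\text{for all }f.
\end{equation}
Indeed, $Q_hf=f-\sum_iu_{h,i}\otimes\ell_{h,i}(f)$, and $|\ell_{h,i}(f)|\le\sum_{z\in Z}|f(z,\cdot)|$ pointwise. By Lemma \ref{lem:basic}(i) and (ii), the $i$th term has $\|\cdot\|_\pi$ at most $A\|f\|_{\pi_i}$, for a policy $\pi_i$ that does not depend on $f$. A mixture of $\pi$ and the $\pi_i$ gives \eqref{eq:obs}.

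Now take $|J|\le k$ and $I\subseteq T$ with $|I|\le m$. Using Lemma \ref{lem:basic}(ii), then \eqref{eq:LJ}, and then \eqref{eq:obs} repeatedly, we find a policy $\mu_{I,J}$ such that for all $f$,
\begin{align*}
\|L_JQ^{I\cup J}f\|&\le2K\sum_{z\in Z^J}\|(Q^{I\cup J}f)(z,\cdot)\|_{\mu_J}=2KA^{|J|}\|Q^{I\cup J}f\|_{\mu_J^+}\\
&\le2KA^k(2S^2A)^{k+m}\|f\|_{\mu_{I,J}}.
\end{align*}
There are at most $(2H)^{k+m}$ such pairs. Let $\mu$ be the uniform mixture of their policies. Then
\[\|Lf\|\le2KA^k(4S^2AH)^{k+m}\|f\|_\mu\le(2SAH)^{8k+2m}\|f\|_\mu.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rich}]
We choose $k,m$ in Lemma \ref{lem:rich} so that $\eta\le\eps/4$, and set $\Gamma=(2SAH)^{8k+2m}$.

In general, take $k=\lceil4\Lambda+\log(20/\eps)\rceil$ and $m=k+\lceil k\log(2S^6H)\rceil$. Then $\eta\le5e^{4\Lambda-k}\le\eps/4$.

If $\beta\le(2S^4H)^{-2}$, then $\Lambda\le\sqrt\beta\le1/2$ and $2S^6H\le1/\beta$. Also $E_j(\Lambda)\le\Lambda^{j+1}\le\beta^{j/2}/2$ for $j\ge1$. Taking $m=3k$ gives $\eta\le5\beta^{k/2}$, which is at most $\eps/4$ for the stated $k$. If $\beta\le(2SAH)^{-8}$, this yields $\Gamma\le(2SAH)^{14}(20/\eps)^{7/2}$.

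Run $\mu$ in every episode and use the minimum-distance estimate \cite{DL}, as follows. Put $\xi=\eps/(14\Gamma)$. If no class is given, let $\cC$ be a $\xi$-net of the ball. In either case, some $M^\circ\in\cC$ has $\|M^\circ-M\|\le\xi$. Consider the events $\{\tau:M'(\tau)>M''(\tau)\}$ for $M',M''\in\cC$. By Hoeffding's inequality, with probability at least $1-\delta$, their empirical frequencies are all within $\xi$ of their probabilities.

Let $\widehat M\in\cC$ minimize the largest discrepancy from these frequencies. The discrepancy of $M^\circ$, and hence of $\widehat M$, is at most $3\xi/2$. The event for the pair $(\widehat M,M^\circ)$ then gives $\|\widehat M-M^\circ\|_\mu\le6\xi$. So $\|\widehat M-M\|_\mu\le7\xi$, and Lemma \ref{lem:rich} gives $\|\widehat M-M\|\le\eps$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:needle}]
In a blind model a policy is a distribution over action strings, and its value in $M_\theta$ is $1/2+2\eps\,\E_\pi g_\theta$. It is $\eps$-optimal only if $\E_\pi g_\theta\ge1/2$, which forces $\E_\pi g_\theta^2\ge1/4$. So any policy is $\eps$-optimal for at most a fraction $4/B\le1/4$ of the indices $\theta$.

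Let $\PP_\theta$ be the law of $N$ episodes and the output under $M_\theta$. Let $\PP_*$ be the law when all rewards are fair coins. For $4x^2\le1/2$,
\[\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le4x^2.\]
This applies to $x=2\eps g_\theta(a)$, because $\eps\le1/6$. With $a^{(i)}$ the actions in episode $i$, the chain rule gives
\[\E_\theta\,\mathrm{KL}(\PP_*\|\PP_\theta)\le16\eps^2\,\E_*\sum_{i\le N}\E_\theta\,g_\theta(a^{(i)})^2\le16\eps^2N/B.\]
By the inequalities of Pinsker and Jensen, the average success probability is at most $1/4+\sqrt{8\eps^2N/B}$. It must be at least $3/4$, so $N\ge B/(32\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bounds for general algorithms follow from Lemma \ref{lem:needle} with \eqref{eq:a} and \eqref{eq:b}.

For a batch algorithm in part (a), the law of the actions does not depend on $\theta$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\|\mathrm{Ber}(\frac12))\le4x^2$, we get $\E_\theta\,\mathrm{KL}(\PP_\theta\|\PP_*)\le16\eps^2N/n^k$. Draw $\theta$ uniformly, run the algorithm, and draw $a$ from its output policy. If $\E_\pi g_\theta\ge1/2$, then $g_\theta(a)\ge1/4$ with probability at least $1/3$. So this event has probability at least $1/4$ when the data come from $M_\theta$.

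When the data are fair coins, $a$ is independent of $\theta$. The event requires $|\langle\theta_1,a_1\rangle|\ge n/4$, so by Hoeffding's inequality it has probability at most $2e^{-n/32}$. For $n\ge256$, data processing gives
\[16\eps^2N/n^k\ge\tfrac14(n/32-\log2)-\log2\ge n/256.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
A nonzero polynomial of degree less than $c$ has fewer than $c$ roots, so $w_t\le c^2/q\le\alpha$. The other pointwise bounds are immediate.

The registers are linear in the string. So for $y=Y(a)$, the differences are the registers of $z=a-\theta_{0:t}$. Averaging over $\xi$ is averaging over $\omega_i$, which gives $\E\,v_t=\mathrm{col}(z)$.

Suppose $z_t\ne0$. The values $G_1,\dots,G_{i-1}$ do not involve $\omega_i$. The coefficient of $\omega_i^{t_i}$ in $G_i$ is $G_{i-1}$, and $G_0=z_t\ne0$. Hence $f\not\equiv0$ holds automatically when $G_1\cdots G_{i-1}\ne0$. The factor $c$ in $w_t$ cancels the probability of drawing $i$, so
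\[\E\,w_t=\sum_{i=1}^c\PP_\omega[G_1\cdots G_{i-1}\ne0,\ G_i=0,\ G_c=0].\]
These events partition $\{G_c=0\}$ according to the first index at which $G_i$ vanishes. Their probabilities sum to $\mathrm{col}(z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Fix the actions. After $a_t$ is read, define a signed measure on memories by
\[\nu_t(y)=(1-\alpha)^{-(t+1)}\big(\PP[\text{state}=(+1,y)]-\PP[\text{state}=(-1,y)]\big).\]
Let $\nu_{-1}$ be the law of the memory of the empty string, and put $v_{-1}=1$. We prove two claims by induction on $t$:
\begin{enumerate}
\item $\nu_t$ is a linear combination of the laws of $Y(b)$, for action strings $b$ of length $t+1$.
\item $\nu_t(v_t):=\sum_y\nu_t(y)v_t(y)$ equals $\mathbf 1\{a_{0:t}=\theta_{0:t}\}$.
\end{enumerate}
Both hold at $t=-1$. Let $\nu_t^-$ be the image of $\nu_{t-1}$ under the update that reads $a_t$. It is the same linear combination as $\nu_{t-1}$, with $a_t$ appended to every string.

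If $a_t=\theta_t$, then $\nu_t=\nu_t^-$. Appending a zero to $z$ does not change $\mathrm{col}(z)$. So Lemma \ref{lem:hash} gives $\nu_t(v_t)=\nu_{t-1}(v_{t-1})$.

If $a_t\ne\theta_t$, the restart rule gives
\[\nu_t=\nu_t^--\nu_t^-(w_t)\cdot\mathrm{Law}(Y(\theta_{0:t})).\]
Every string in $\nu_t^-$ ends in $a_t\ne\theta_t$, so $\nu_t^-(w_t)=\nu_t^-(v_t)$ by Lemma \ref{lem:hash}. Also $v_t(Y(\theta_{0:t}))=1$. Hence $\nu_t(v_t)=0$. This completes the induction.

During the holding steps, $(\sigma,y)$ reaches $\top_\sigma$ with probability $(1-(1-\alpha)^{H-m-2})\,v_{m-1}(y)$. The claimed formula follows, with
\[\Delta=(1-\alpha)^m\big(1-(1-\alpha)^{H-m-2}\big).\]
We have $H-m-2\ge m$ and $\beta H/8\le\alpha m\le1/4$. Therefore $\Delta\ge\frac34\cdot\frac78\,\alpha m\ge\beta H/13$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Since $c\le H/2$ and $H\le1/\beta$, we have $q\le H^2/\beta\le\beta^{-3}$. The number of states is at most $2cq^{4c-1}+3\le q^{4c}\le\beta^{-12c}$. By Lemma \ref{lem:cancel}, $\eps\le\beta H/80\le\Delta/6$. Apply Lemma \ref{lem:needle} with $g_\theta(a)=\mathbf 1\{a_{0:m-1}=\theta\}$ and $B=A^m\ge16$.
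\end{proof}

\subsection{Proofs of the Corollaries}
For the upper bounds we use Theorem \ref{thm:upper}, with $\lambda\le d^{1-\kappa}$ and $K\le ed^k$. For the lower bounds we take $H=\lfloor d/100\rfloor$, so that the models in Theorem \ref{thm:lower} have at most $d$ parameters. In part (a) of that theorem we take $n=\lfloor(H-1)/k\rfloor$.

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Take $k=\lfloor\log(12/\eps)/((\kappa-1)\log d)\rfloor$. Then $E_k(\lambda)\le2d^{-(\kappa-1)(k+1)}\le\eps/6$ and $K\le e(12/\eps)^{1/(\kappa-1)}$. This gives the first bound.

For $\eps=d^{-x(\kappa-1)}$ and large $d$, this choice of $k$ equals $\lfloor x\rfloor$, which gives $\cO(d^{k+1}\log d/\eps^2)$. Moreover $n=\Theta(d)$, so $(n\beta/4)^k=\Theta(d^{-k(\kappa-1)})$, which exceeds $6\eps$ for large $d$. Theorem \ref{thm:lower}(a) then gives both lower bounds.

Finally, suppose $N_\kappa(d,\eps)=\cO(d^C\eps^{-2-\rho})$. Taking $x=k+1/2$ forces $k\le C+\rho(k+1/2)(\kappa-1)$ for every $k$. Letting $k\to\infty$ gives $\rho\ge1/(\kappa-1)$.
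\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Let $\kappa=1$ and $\eps=1/d$. Since $E_k(1)\le2/(k+1)!$, Theorem \ref{thm:upper} applies with $k=\cO(\log d/\log\log d)$. Conversely, take $k=\lfloor\log d/(2\log\log d)\rfloor$. For large $d$, we have $n\ge d/(200k)$ and $(n\beta/4)^k\ge(800k)^{-k}\ge6/d$. Theorem \ref{thm:lower}(a) gives the lower bound $d^{\Omega(k)}$.

For $\kappa<1$, use Theorem \ref{thm:upper} with $k=\lceil ed^{1-\kappa}+\log(6/\eps)\rceil$, and Theorem \ref{thm:lower}(b).
\end{proof}

\end{document}
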